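# Fusing Reward and Dueling Feedback That May Disagree: The Exact Price of Robustness

Claude

*Autonomous unpublished manuscript*

## Abstract

Wang et al. (2025) showed that a bandit learner with both reward and dueling feedback needs to pay, for each suboptimal arm, only the cheaper of two exploration costs. Their model assumes that the two feedback types rank the arms identically. This paper determines how much of the saving survives when the learner must also cope with a failure of that assumption. We prove that (1) a learner that keeps $O(\sqrt T)$ regret under disagreement saves at most half of the regret of not fusing, and we find the exact constant for every guarantee $T^\beta$; (2) an asymptotically optimal fusion algorithm has regret $T^{1-o(1)}$ on *every* instance whose two best arms differ; and (3) a learner within a factor $c$ of the fused gap bound can keep logarithmic regret up to disagreement ratio exactly $4(c-\sqrt c)$, beyond which we find the optimal polynomial exponent. One algorithm, ConfirmFusion, matches all three lower bounds. On a uniformly random instance of the original model, any polynomially sublinear worst-case guarantee raises the regret from $O(\log T)$ to $\Omega(\log^2T)$.

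## 1 Introduction

Relative feedback, which says which of two items is better, is often collected alongside absolute scores. Wang et al. (2025) formalized this as the *dueling-reward multi-armed bandit* (DR-MAB). Each round consists of one pull and one duel, and the two regrets are weighted by $\alpha$ and $1-\alpha$. Learning from the two feedback types separately costs $C_{\rm sep}\log T$, where $C_{\rm sep}$ adds a reward price and a dueling price for each arm. Their lower bound $C_{\rm fuse}\log T$ keeps only the smaller price. Their algorithm DecoFusion has regret $O(G\log T)$, where $G$ is a gap-based version of $C_{\rm fuse}$, and bounded regret when $\alpha\in\{0,1\}$.

These results assume that rewards and duels induce the same order, so that either type may discard an arm on behalf of the other. In practice, ratings and rankings of the same language-model responses are often inconsistent (Bansal et al., 2024). Two improvements therefore suggest themselves: closing the constant-factor gap, and weakening the ordering assumption. We show that they conflict, by answering the following questions.

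*How much can fusion save if the learner must survive a failure of the ordering assumption? How much disagreement can it tolerate while keeping the fused rate?*

Table 1 gives the answers. An instance is *conflicting* if its two best arms differ. The ratio $\kappa$ measures how strongly one feedback type contradicts the other. Appendix A discusses related works.

**Table 1: Trade-offs for DR-MAB**

| Regret when the orders agree | Best possible guarantee when they need not |
|---|---|
| $\frac12C_{\rm sep}\log T$ | $\sqrt T$ (Cor. 2.4, Thm. 3.1) |
| $[(1-\beta)C_{\rm sep}+(2\beta-1)_+C_{\rm fuse}]\log T$ | $T^\beta$ (Thms. 2.3, 3.1) |
| $c\,G\log T$ | $O(\log T)$ up to ratio $\kappa=4(c-\sqrt c)$, polynomial beyond (Thms. 2.6, 3.2) |
| $C_{\rm fuse}\log T$ | $T^{1-o(1)}$ on every conflicting instance (Thms. 2.5, 3.1) |
| $O(1)$, for $\alpha\in\{0,1\}$ | Linear (Thm. 2.5) |

**Technical challenges.** Demanding subpolynomial regret on all instances leaves no gain from fusion, while demanding only $o(T)$ costs nothing in the leading constant. The trade-off lies between these extremes. It is governed by the probability that a conflicting instance passes for one whose orders agree. For the constant-factor question, the usual alternative instance, which moves one reward mean just past the best, is not extremal. The extremal alternative changes both feedback types, so that a pull and a duel yield the same information per unit of regret.

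### 1.1 Contributions

Section 2 states the lower bounds of Table 1. They hold for every number of arms $K\ge2$, even if the horizon is known. It also shows that, on average over instances, robustness costs a factor $\log T$ rather than a constant.

Section 3 gives a matching algorithm. With one sampling plan, it halves the optimal unfused regret whenever the best arms agree, and keeps the minimax rate $O(\sqrt{KT})$ when they do not. With a second plan, it attains the tolerance $4(c-\sqrt c)$ by dividing its *regret* between the feedback types in a fixed proportion. DecoFusion divides its *samples* in a fixed proportion, and we show that its ratio limits the tolerance to $2\sqrt{c-1}$.

## 2 Model Formulation

An instance $\theta=(\mu,\nu)$ has distinct reward means $\mu_k\in(0,1)$ and dueling probabilities $\nu_{k\ell}=1-\nu_{\ell k}\in(0,1)$. Let $r$ be the arm with the largest mean. We assume there is a Condorcet winner $d$, meaning $\nu_{dk}>\frac12$ for all $k\ne d$. In round $t$, the learner pulls $k_t$, duels $(k_{1,t},k_{2,t})$, and observes both Bernoulli outcomes. All outcomes are independent given the actions.

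An instance is *aligned* if $\nu_{k\ell}>\frac12$ whenever $\mu_k>\mu_\ell$. These are the instances of Wang et al. It is *conflicting* if $r\neq d$. When $r=d$, we label the arms by decreasing mean, so the common winner is arm $1$.

**Regret objective.** Each feedback type is measured against its own best arm. With $\Delta_k^R=\mu_r-\mu_k$ and $\Delta_k^D=\nu_{dk}-\frac12$, let
$$R_T^R=\sum_{t=1}^T\Delta^R_{k_t},\qquad R_T^D=\sum_{t=1}^T\frac{\Delta^D_{k_{1,t}}+\Delta^D_{k_{2,t}}}2,\qquad R_T=\alpha R^R_T+(1-\alpha)R^D_T.$$
On aligned instances this is the original objective. We write $N_k$ for the number of pulls of $k$, and $M_{k\ell}$ for the number of duels of the unordered pair $\{k,\ell\}$. Asymptotic notation refers to a fixed instance unless stated otherwise.

**Benchmarks.** Let $\mathrm{kl}$ denote the Bernoulli divergence. When $r=d=1$, the prices of evidence against an arm $k\ne1$ are
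$$a_k=\frac{\alpha\Delta_k^R}{\mathrm{kl}(\mu_k,\mu_1)},\qquad b_{k\ell}=\frac{(1-\alpha)(\Delta_k^D+\Delta_\ell^D)}{2\,\mathrm{kl}(\nu_{\ell k},\frac12)},\qquad b_k=\min_{\ell:\,\nu_{\ell k}>1/2}b_{k\ell}.$$
Put $C_{\rm sep}=\sum_{k\ne1}(a_k+b_k)$ and $C_{\rm fuse}=\sum_{k\ne1}\min\{a_k,b_k\}$. The first is the optimal constant without fusion (Lai and Robbins, 1985; Komiyama et al., 2015). The second is the constant in Theorem 2.3 of Wang et al., except that we retain the factor $\frac12$ from the definition of $R^D_T$.

For $\alpha\in(0,1)$, define the normalized advantages and the gap bound
$$x_{k\ell}=\frac{2(\mu_k-\mu_\ell)}{\alpha},\qquad y_{k\ell}=\frac{4(\nu_{k\ell}-\frac12)}{1-\alpha},\qquad G=\sum_{k\ne1}\frac1{\max\{x_{1k},y_{1k}\}}.$$
Pinsker's inequality gives $C_{\rm fuse}\le G$. The *disagreement ratios* of an arbitrary instance are
$$\kappa^R=\max_{k\ne r}\frac{(y_{kr})_+}{x_{rk}},\qquad \kappa^D=\max_{k\ne d}\frac{(x_{kd})_+}{y_{dk}}.$$
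Thus $\kappa^R\le\kappa$ says that no arm's dueling advantage over $r$ exceeds $\kappa$ times its reward deficit. Both ratios vanish on aligned instances.

### 2.1 Lower Bounds

**Definition 2.1.** An algorithm is:

- *consistent* if $\mathbb E[R_T^R+R_T^D]\le T^{o(1)}$ on every aligned instance;
- *$(\beta_R,\beta_D)$-robust* if it is consistent, and $\mathbb E R^R_T\le T^{\beta_R+o(1)}$ and $\mathbb ER^D_T\le T^{\beta_D+o(1)}$ on every instance;
- *$c$-competitive*, for $\alpha\in(0,1)$, if $\mathbb ER_T\le(cG+o(1))\log T$ on every aligned instance.

Theorem 4.1 of Wang et al. and Pinsker's inequality show that DecoFusion is $4$-competitive. All our lower bounds use the following standard inequality. The proofs for this section are in Appendix B.

**Lemma 2.2.** Let $\theta$ be aligned, let $\lambda=(\mu',\nu')$ be any instance, and put
$$D_T(\theta,\lambda)=\sum_k\mathbb E_\theta[N_k]\,\mathrm{kl}(\mu_k,\mu'_k)+\sum_{\ell<k}\mathbb E_\theta[M_{k\ell}]\,\mathrm{kl}(\nu_{k\ell},\nu'_{k\ell}).$$
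If arm $1$ is not best in $\lambda$ for the feedback type $j\in\{R,D\}$, then
$$\mathbb E_\theta R_T^j+\mathbb E_\lambda R^j_T\ge\frac{\gamma T}{8}\,e^{-D_T(\theta,\lambda)},$$
where $\gamma$ is the smallest positive gap of type $j$ in $\theta$ or $\lambda$.

We first price a guarantee that holds on all instances.

**Theorem 2.3.** Let $\alpha,\beta_R,\beta_D\in[0,1]$. On every aligned instance, a $(\beta_R,\beta_D)$-robust algorithm satisfies
$$\liminf_{T\to\infty}\frac{\mathbb ER_T}{\log T}\ge C(\beta_R,\beta_D):=\sum_{k\ne1}\Big[(1-\beta_R)a_k+(1-\beta_D)b_k+(\beta_R+\beta_D-1)_+\min\{a_k,b_k\}\Big].$$

Each feedback type must buy a minimum amount of its own evidence. Only the remainder can be bought at the cheaper price.

**Corollary 2.4.** A consistent algorithm whose two regrets are $O(\sqrt T)$ on every instance has $\mathbb ER_T\ge(\frac12C_{\rm sep}-o(1))\log T$ on every aligned instance.

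Thus the gain is at most a factor of two, although $C_{\rm sep}/C_{\rm fuse}$ can be arbitrarily large. Theorem 2.3 also implies that optimal fusion must perform badly on some instances. In fact, it does so on all conflicting ones.

**Theorem 2.5.**

1. Let $\alpha\in(0,1)$, and suppose $\mathbb ER_T\le(C_{\rm fuse}+o(1))\log T$ on every aligned instance. Then both $\mathbb ER^R_T$ and $\mathbb ER_T^D$ are $T^{1-o(1)}$ on every conflicting instance.
2. Let $\alpha\in\{0,1\}$, and suppose $\mathbb ER_T=O(1)$ on every aligned instance. Then $\mathbb ER_T=\Omega(T)$ on every conflicting instance whose duels are totally ordered.

Giving up a constant factor changes the picture. For $c\ge1$, $\kappa>0$ and $\rho\in(0,1]$, define
$$Z_\rho=\{(n,m)\in\mathbb R_{\ge0}^2:\ \rho n+m\le c,\ \ \rho^2n+m\ge1\},\qquad F_{\rho,q}(n,m)=n\Big(\rho+\frac q\kappa\Big)^2+m(1-q)^2,$$
$$\Gamma(c,\kappa)=\inf_{\rho,\,q\in(0,1]}\ \max_{(n,m)\in Z_\rho}F_{\rho,q}(n,m).$$
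Here $n$ and $m$ are rescaled numbers of pulls and duels. The two constraints express competitiveness and consistency. The function $F$ is the evidence collected against a conflicting instance.

**Theorem 2.6.** Let $\alpha\in(0,1)$ and $0<\beta<1-\Gamma(c,\kappa)$. There is an instance with $\kappa^R=\kappa$ on which every $c$-competitive algorithm has $\mathbb ER^R_T\ge T^\beta$ for all large $T$. The same holds with $D$ in place of $R$.

Suppose the algorithm also keeps DecoFusion's sampling ratio on aligned instances, meaning $\alpha^2\mathbb EN_k=(1-\alpha)^2\mathbb EM_{k1}+o(\log T)$ for $k\ne1$. Then the statement for $R$ holds with $4c/(4+\kappa^2)$ in place of $\Gamma(c,\kappa)$.

**Proposition 2.7.** We have
$$\Gamma(c,\kappa)\le\frac{4c}{(1+\sqrt{1+\kappa})^2},\qquad\text{with equality if }\kappa\le c^2-1.$$
Consequently, $\Gamma(c,\kappa)\ge1$ if and only if $\kappa\le4(c-\sqrt c)$. For fixed $c>1$, $\Gamma(c,\kappa)\sim4(c-1)/\kappa$ as $\kappa\to\infty$.

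Finally, after averaging over instances, robustness changes the growth rate of the regret.

**Theorem 2.8.** Fix $K$ and $\alpha\in(0,1)$, and draw an aligned instance uniformly at random. Some algorithm has average regret $O(\log T)$. If an algorithm satisfies $\sup_\lambda\mathbb E_\lambda R_T^R=O(T^\beta)$ for some $\beta<1$, with the supremum over all instances, then its average regret is $\Omega(\log^2T)$.

## 3 ConfirmFusion: Fusing Reward and Dueling via Confirmation

### 3.1 High-Level Ideas

A short pilot proposes a common winner, and fresh samples test the proposal. If the tests pass, the learner commits to that arm. Otherwise it stops fusing. The tests of the two feedback types are independent, so their error exponents add when the proposal is wrong for both. A sampling plan decides how much evidence each type supplies.

The fallback runs Tsallis-INF on rewards (Zimmert and Seldin, 2021, Theorem 1) and Versatile-DB on duels (Saha and Gaillard, 2022, Theorem 3 and Corollary 1). Each has expected regret at most $4\sqrt{KT}+1$. Given a unique best arm or a Condorcet winner, respectively, each also has expected regret $O(\sum_{k:\Delta_k>0}\log T/\Delta_k)$ in its own gaps, with a universal constant.

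### 3.2 Algorithm Design of ConfirmFusion

For $T\ge3$, put $L=\log T$, $\delta=L^{-1/8}$ and $n_0=\lceil\sqrt L\rceil$.

**Algorithm 1: ConfirmFusion**

1. *Pilot.* Sample every arm and every pair $n_0$ times, obtaining estimates $\hat\mu,\hat\nu$. Let $h$ maximize $\hat\mu$.
2. *Proposal.* Set $\tilde\mu_h=\hat\mu_h-2\delta$, set $\tilde\mu_k=\hat\mu_k+\delta$ for $k\ne h$, and set $\tilde\nu_{\ell k}=\hat\nu_{\ell k}-\delta$ for $\ell\ne k$. Fall back unless $\tilde\mu_k<\tilde\mu_h$ and $\tilde\nu_{hk}>\frac12$ for all $k\ne h$.
3. *Confirmation.* For each $k\ne h$, the plan gives an opponent $\ell_k$ and counts $P_k,Q_k$, which are rounded up to integers at least $n_0$. Pull $k$ another $P_k$ times, and duel $(\ell_k,k)$ another $Q_k$ times. Pull $h$ another $\lceil L/\delta^2\rceil$ times. An idle feedback type plays $h$ or $(h,h)$ and discards the outcome.
4. *Decision.* Use only the samples from step 3. If all the following tests pass, play $h$ and $(h,h)$ until the end. Otherwise fall back.
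   - The empirical mean of $h$ is at least $\tilde\mu_h+\delta$.
   - The empirical mean of each $k\ne h$ is at most $\tilde\mu_k$.
   - Each $\ell_k$ wins at least a fraction $\tilde\nu_{\ell_kk}$ of its duels with $k$.

The algorithm also falls back instead of starting step 1 or step 3 if that step would end after round $\min\{\sqrt T,L^2\}$.

**Plan A (inputs $\beta_R,\beta_D$).** Estimate $a_k$ and $b_{k\ell}$ by treating $h$ as the winner and substituting $\tilde\mu,\tilde\nu$, with $\tilde\nu_{hh}=\frac12$. Among the arms $\ell$ with $\tilde\nu_{\ell k}>\frac12$, let $\ell_k$ have the lowest estimated price. Start with reward evidence $u_k=1-\beta_R$ and dueling evidence $v_k=1-\beta_D$. Add $(\beta_R+\beta_D-1)_+$ to the one with the lower estimated price, so that $u_k+v_k\ge1$. Set
$$P_k=\frac{u_kL}{\mathrm{kl}(\tilde\mu_k,\tilde\mu_h)},\qquad Q_k=\frac{v_kL}{\mathrm{kl}(\tilde\nu_{\ell_kk},\frac12)}.$$

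**Plan B (inputs $c,\kappa$).** For each $k\ne h$, put $\tilde x=2(\tilde\mu_h-\tilde\mu_k)/\alpha$ and $\tilde y=4(\tilde\nu_{hk}-\frac12)/(1-\alpha)$. Set $\ell_k=h$, $P_k=2nL/\alpha^2$ and $Q_k=8mL/(1-\alpha)^2$, with $(n,m)$ chosen as follows.

- If $\kappa\le c^2-1$, let $c_2=c/\sqrt{1+\kappa}\ge1$ and $c_1=c-c_2$. Take
$$(n,m)=\Big(\frac{c_1}{\tilde x\tilde y},\frac{c_2}{\tilde y^2}\Big)\ \text{ if }\tilde x\le\tilde y,\qquad (n,m)=\Big(\frac{c_2}{\tilde x^2},\frac{c_1}{\tilde x\tilde y}\Big)\ \text{ otherwise}.$$
The cheaper feedback type thus receives the fraction $1/\sqrt{1+\kappa}$ of the arm's regret budget.
- If $\kappa>c^2-1$ and $\tilde x>\tilde y$, take $(n,m)=(\tilde x^{-2},0)$.
- If $\kappa>c^2-1$ and $\rho=\tilde x/\tilde y\le1$, let $\tilde y^2(n,m)$ maximize $\min_{q\in[0,1]}F_{\rho,q}$ over $Z_\rho$.

In every case,
$$\tilde xn+\tilde ym\le\frac{c}{\max\{\tilde x,\tilde y\}},\qquad \tilde x^2n+\tilde y^2m\ge1.\tag{1}$$

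### 3.3 Regret Analysis of ConfirmFusion

Both theorems below are proved in Appendix C.

**Theorem 3.1.** With Plan A and any $\alpha,\beta_R,\beta_D\in[0,1]$, the following hold.

1. If $r=d$, both expected regrets are $O(\log T)$, and $\mathbb ER_T\le(C(\beta_R,\beta_D)+o(1))\log T$.
2. On every instance and for $j\in\{R,D\}$, we have $\mathbb ER_T^j\le T^{\beta_j}+O(\log T)$ and $\mathbb ER_T^j=o(T)$.
3. For every instance and every $T\ge3$, we have $\mathbb ER^j_T\le T^{\beta_j}+6\sqrt{KT}$.

Hence Theorem 2.3 is tight on every aligned instance. The choice $\beta_R=\beta_D=\frac12$ attains $\frac12C_{\rm sep}$ together with the minimax rate. The choice $\beta_R=\beta_D=1$ shows that the hypothesis of Theorem 2.5(1) can be met, and that its conclusion cannot be strengthened to $\Omega(T)$.

**Theorem 3.2.** Let $\alpha\in(0,1)$, $c\ge1$ and $\kappa>0$. With Plan B, the algorithm is $c$-competitive, and every instance with $\kappa^R\le\kappa$ has
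$$\mathbb ER_T^R\le T^{(1-\Gamma(c,\kappa))_+}+O(\log T).$$
If $\kappa\le c^2-1$, the same bound holds simultaneously for $\mathbb ER^D_T$ on every instance with $\kappa^D\le\kappa$.

The exponent matches Theorem 2.6 for all $c$ and $\kappa$. For example, take DecoFusion's ratio $c=4$. ConfirmFusion then has logarithmic regret whenever $\kappa^R,\kappa^D\le8$, even if the two best arms differ. No $4$-competitive algorithm tolerates a larger ratio for either feedback type.

## 4 Conclusion

The guarantees of Wang et al. can be improved in their leading constant or in their tolerance of disagreement, and we have determined how the two trade off. The optimal constant forces almost linear regret on every conflicting instance. A $\sqrt T$ guarantee leaves a saving of exactly one half. A factor $c$ of slack buys logarithmic regret up to disagreement ratio $4(c-\sqrt c)$.

ConfirmFusion serves to establish tightness. It needs the horizon, its leading constants are asymptotic, and for $\kappa>c^2-1$ Plan B protects only the reward regret. We leave open whether an anytime algorithm with good finite-time behavior attains the same trade-offs.

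## References

- H. Bansal, J. Dang, A. Grover. Peering through preferences: Unraveling feedback acquisition for aligning large language models. ICLR, 2024.
- W. C. Cheung, L. Lyu. Leveraging (biased) information: Multi-armed bandits with offline data. ICML, 2024.
- K. Dong, T. Ma. Asymptotic instance-optimal algorithms for interactive decision making. ICLR, 2023.
- L. Fan, P. W. Glynn. The fragility of optimized bandit algorithms. arXiv:2109.13595, 2021.
- T. L. Graves, T. L. Lai. Asymptotically efficient adaptive choice of control laws in controlled Markov chains. SIAM J. Control Optim., 1997.
- Q. He, M. Wang, X. Liu, Z. Wang, F. Kong. Learning across the gap: Hybrid multi-armed bandits with heterogeneous offline and online data. NeurIPS, 2025.
- Z. Karnin. Verification based solution for structured MAB problems. NeurIPS, 2016.
- J. Komiyama, J. Honda, H. Kashima, H. Nakagawa. Regret lower bound and optimal algorithm in dueling bandit problem. COLT, 2015.
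- T. L. Lai, H. Robbins. Asymptotically efficient adaptive allocation rules. Adv. Appl. Math., 1985.
- T. Lattimore. The Pareto regret frontier for bandits. NeurIPS, 2015.
- T. Lattimore, C. Szepesvári. The end of optimism? An asymptotic analysis of finite-armed linear bandits. AISTATS, 2017.
- T. Lattimore, C. Szepesvári. *Bandit Algorithms*. Cambridge University Press, 2020.
- C. Liu, M. Yin, Y.-X. Wang. No-regret linear bandits beyond realizability. UAI, 2023.
- A. Saha, P. Gaillard. Versatile dueling bandits: Best-of-both-world analyses for online learning from preferences. arXiv:2202.06694, 2022.
- A. Salomon, J.-Y. Audibert, I. El Alaoui. Lower bounds and selectivity of weak-consistent policies in stochastic multi-armed bandit problem. JMLR, 2013.
- X. Wang, Q. Zeng, J. Zuo, X. Liu, M. Hajiesmaili, J. C. S. Lui, A. Wierman. Fusing reward and dueling feedback in stochastic bandits. ICML, 2025. arXiv:2504.15812.
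- Q. Zeng, X. Wang, J. Shen, X. Liu, F. Kong, J. Zuo. Best arm identification in generalized linear bandits via hybrid feedback. arXiv:2605.05745, 2026.
- J. Zimmert, Y. Seldin. Tsallis-INF: An optimal algorithm for stochastic and adversarial bandits. JMLR, 2021.

## A Related Works

**Bandits with two feedback types.** The model, the prices $a_k,b_k$, and the joint constraint (3) below come from Wang et al. (2025), who build on Lai and Robbins (1985) and Komiyama et al. (2015). Zeng et al. (2026) study identification when both feedback types follow a shared generalized linear model. He et al. (2025) combine offline data of one type with online data of another. We know of no earlier trade-off between the gain from fusion and the regret when the two orders differ.

**Robustness and fragility.** Writing an optimal constant as a program over alternative instances goes back to Graves and Lai (1997). The factor $1-\beta$ for a single bandit with regret $T^\beta$ is due to Salomon et al. (2013), and Theorem 2.3 combines it with the joint constraint. Lattimore (2015) prices the favoring of one arm. Cheung and Lyu (2024) show that offline data of unknown bias cannot be exploited safely. Fan and Glynn (2021) show that optimized bandit algorithms have heavy regret tails and are sensitive to misspecified distributions. The fragility in Theorem 2.5 has a different cause: optimal fusion leaves one feedback type almost unexplored. Measuring misspecification relative to the gap, as $\kappa$ does, resembles the condition of Liu et al. (2023).

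**Verification.** The pattern of pilot, test and fallback is borrowed from Karnin (2016), Lattimore and Szepesvári (2017), and Dong and Ma (2023). What is new in Section 3 is the two sampling plans and their optimality.

## B Proof of Lower Bounds

**Proof of Lemma 2.2.** The quantity $D_T$ is the divergence between the two laws of the history (Lattimore and Szepesvári, 2020, Lemma 15.1). The Bretagnolle–Huber inequality (their Theorem 14.2) gives $\mathbb P_\theta(A)+\mathbb P_\lambda(A^c)\ge\frac12e^{-D_T}$ for every event $A$.

For $j=R$, let $A$ be the event that arm $1$ is pulled at most $T/2$ times. For $j=D$, use the pair $(1,1)$ instead. Then $R_T^j\ge\gamma T/4$ on $A$ under $\theta$, and on $A^c$ under $\lambda$. ∎

**Proof of Theorem 2.3.**

**Step 1. Regret decomposition.** Fix an aligned $\theta$. For $\ell<k$, put
$$z^R_k=\frac{\mathbb E[N_k]\,\mathrm{kl}(\mu_k,\mu_1)}{\log T},\qquad z_{k\ell}=\frac{\mathbb E[M_{k\ell}]\,\mathrm{kl}(\nu_{k\ell},\frac12)}{\log T},\qquad z_k^D=\sum_{\ell<k}z_{k\ell}.$$
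Dropping the regret of self-duels gives
$$\frac{\mathbb ER_T}{\log T}\ge\sum_{k\ne1}\Big(a_kz_k^R+\sum_{\ell<k}b_{k\ell}z_{k\ell}\Big)\ge\sum_{k\neq1}(a_kz_k^R+b_kz_k^D).\tag{2}$$

**Step 2. Three alternatives.** Fix $k\ne1$ and a small $\varepsilon>0$. Consider two changes to $\theta$. The first raises $\mu_k$ to $\mu_1+\varepsilon$. The second sets $\nu_{k\ell}=\frac12+\varepsilon$ for all $\ell<k$. They contribute at most $(1+\eta)z_k^R\log T$ and $(1+\eta)z_k^D\log T$ to $D_T$, respectively. Here $\eta$ does not depend on $T$ and tends to $0$ with $\varepsilon$.

Making both changes gives an aligned instance with winner $k$. Apply Lemma 2.2 and consistency, then let $\varepsilon\to0$. This yields
$$z_k^R+z_k^D\ge1-o(1).\tag{3}$$
The first change alone gives $r=k$, and the second alone gives $d=k$. In the same way, robustness yields
$$z_k^R\ge1-\beta_R-o(1),\qquad z_k^D\ge1-\beta_D-o(1).$$

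**Step 3. Minimization.** Write $z_k^R=1-\beta_R+s$ and $z_k^D=1-\beta_D+s'$. Then $s,s'\ge-o(1)$ and $s+s'\ge(\beta_R+\beta_D-1)_+-o(1)$. Hence
$$a_ks+b_ks'\ge(\beta_R+\beta_D-1)_+\min\{a_k,b_k\}-o(1).$$
Substituting into (2) proves the theorem. Corollary 2.4 is the case $\beta_R=\beta_D=\frac12$. ∎

**Proof of Theorem 2.5.**

**Step 1. Only the cheapest evidence is collected.** Under the hypothesis of part 1, the algorithm is consistent, so (3) holds. Put $p_k=\min\{a_k,b_k\}$. Combining (2), (3) and the hypothesis gives
$$\sum_{k\ne1}\Big[(a_k-p_k)z_k^R+\sum_{\ell<k}(b_{k\ell}-p_k)z_{k\ell}\Big]\le o(1).$$
Every term is nonnegative. Thus $\mathbb EN_k=o(\log T)$ if $a_k>p_k$, and $\mathbb EM_{k\ell}=o(\log T)$ if $b_{k\ell}>p_k$.

**Step 2. Reward regret.** Let $\lambda$ be conflicting, with winners $r\ne d$. Build an aligned $\theta$ in which $d$ comes first. Copy the mean of $d$, and all dueling probabilities involving $d$, from $\lambda$. Place the other means within $\varepsilon$ below that of $d$. In every remaining pair, let the better arm win with probability $\frac12+\varepsilon$.

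As $\varepsilon\to0$, the prices $b_{kd}$ stay fixed and all other prices tend to infinity. Fix $\varepsilon$ so small that $b_{kd}$ is the unique lowest price for every $k\ne d$. By Step 1, every distribution on which $\theta$ and $\lambda$ differ is sampled $o(\log T)$ times in expectation under $\theta$. So $D_T(\theta,\lambda)=o(\log T)$, and Lemma 2.2 gives $\mathbb E_\lambda R_T^R\ge T^{1-o(1)}$.

**Step 3. Dueling regret.** Now let $\theta$ have the means of $\lambda$, and let the arm with the larger mean win each duel with probability $\frac12+\varepsilon$. For small $\varepsilon$, every $b_{k\ell}$ exceeds $a_k$. Again $D_T(\theta,\lambda)=o(\log T)$, so $\mathbb E_\lambda R^D_T\ge T^{1-o(1)}$.

**Step 4. Bounded regret.** For $\alpha=0$, use the instance $\theta$ of Step 3. For $\alpha=1$, copy all dueling probabilities and the mean of $d$ from $\lambda$, and choose the other means to follow the dueling order. In both cases, bounded regret under $\theta$ bounds the expected number of samples from each distribution that differs in $\lambda$. So $D_T(\theta,\lambda)=O(1)$, and Lemma 2.2 gives linear regret. ∎

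**Proof of Theorem 2.6.**

**Step 1. Instance construction.** Choose $\rho,q\in(0,1]$ with $\max_{Z_\rho}F_{\rho,q}<1-\beta$. Let $\mu_1=\frac12$. Give arms $3,\dots,K$ fixed decreasing means below $\frac14$, and let each lose to every earlier arm with probability $\frac34$. Choose $\mu_2$ and $\nu_{12}$ so that
$$(x_{12},y_{12})=\varepsilon(\rho,1)\ \text{ in }\theta,\qquad (x_{12},y_{12})=\varepsilon(-q/\kappa,\,q)\ \text{ in }\lambda.$$
For small $\varepsilon$, the instance $\theta$ is aligned and has $\varepsilon G=1+O(\varepsilon)$. The instance $\lambda$ has $r=2$, $d=1$ and $\kappa^R=\kappa$.

**Step 2. Constraints on sampling.** Put
$$n=\frac{\varepsilon^2\alpha^2\,\mathbb E_\theta N_2}{2\log T},\qquad m=\frac{\varepsilon^2(1-\alpha)^2\,\mathbb E_\theta M_{21}}{8\log T}.$$
These pulls and duels contribute $(\rho n+m)\varepsilon^{-1}\log T$ to $\mathbb E_\theta R_T$. So competitiveness gives
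$$\limsup_{T}\,(\rho n+m)\le c+O(\varepsilon).$$
For $p,p'=\frac12+O(\varepsilon)$, we have $\mathrm{kl}(p,p')=(2+O(\varepsilon))(p-p')^2$. A competitive algorithm is consistent, so (3) with $k=2$ gives
$$\liminf_T\,(\rho^2n+m)\ge1-O(\varepsilon).$$
The same expansion gives $D_T(\theta,\lambda)=(1+O(\varepsilon))F_{\rho,q}(n,m)\log T$. The $O(\varepsilon)$ terms are uniform in $T$ and in the algorithm.

**Step 3. Conclusion.** As $\varepsilon\to0$, the compact sets defined by the two relaxed constraints decrease to $Z_\rho$. For a small fixed $\varepsilon$, therefore, $\limsup_TD_T/\log T<1-\beta$. Lemma 2.2 gives $\mathbb E_\lambda R^R_T\ge T^\beta$ for large $T$. For the dueling regret, exchange the two coordinates in Step 1 and the roles of $n$ and $m$.

Under the fixed sampling ratio, $n=4m+o(1)$. On the part of $Z_\rho$ with $n=4m$, we have $m\le c$, and hence
$$F_{\rho,q}(n,m)\le c\,[4(\rho+q/\kappa)^2+(1-q)^2].$$
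For $q=\kappa^2/(4+\kappa^2)$, the right side tends to $4c/(4+\kappa^2)$ as $\rho\to0$. The same argument then applies. ∎

**Proof of Proposition 2.7.** Let $w=\sqrt{1+\kappa}$. Take $\rho=(1+w)^{-2}$ and $q=\kappa\rho=(w-1)/(w+1)$. Then $(\rho+q/\kappa)^2=4\rho^2$ and $(1-q)^2=4\rho$. On $Z_\rho$, therefore,
$$F_{\rho,q}(n,m)=4\rho(\rho n+m)\le\frac{4c}{(1+w)^2}.$$

For the reverse bound, let $c_2\in[1,c]$ and $c_1=c-c_2$. The point $(c_1/\rho,c_2)$ lies in $Z_\rho$ for every $\rho$. Using $(\rho+q/\kappa)^2\ge4\rho q/\kappa$ and then minimizing over $q$ gives
$$F_{\rho,q}(c_1/\rho,c_2)\ge\frac{4c_1q}{\kappa}+c_2(1-q)^2\ge\frac{4c_1}\kappa\Big(1-\frac{c_1}{\kappa c_2}\Big).\tag{4}$$
If $\kappa\le c^2-1$, we may take $c_2=c/w$, and the right side equals $4c/(1+w)^2$.

This value is at least $1$ exactly when $w\le2\sqrt c-1$, that is, when $\kappa\le4(c-\sqrt c)$. Since $2\sqrt c-1\le c$, every such $\kappa$ lies in the range where equality holds.

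Finally, (4) with $c_2=1$ gives $\Gamma\ge4(c-1)/\kappa-4(c-1)^2/\kappa^2$. For $\kappa>1$, take $\rho=1/\kappa$ and $q=1$. Subtracting the two constraints of $Z_\rho$ gives $\rho(1-\rho)n\le c-1$. Hence $F_{\rho,1}=4\rho^2n\le4(c-1)/(\kappa-1)$, which proves the asymptotic formula. ∎

**Proof of Theorem 2.8.**

**Step 1. Upper bound.** Run Versatile-DB, and answer each requested pair $(i,j)$ using two rounds. Duel $(i,j)$ in both rounds, and pull $i$ and then $j$. With probability $\frac12$, report the first duel. Otherwise report the arm with the larger observed reward, breaking ties by a fair coin.

On an aligned instance, the simulated duels have Condorcet winner $1$ and gaps $\Delta_k^D/2+\Delta_k^R/4$. The sum $R_T^R+R^D_T$ is at most eight times the simulated regret. Hence, uniformly over aligned instances,
$$\mathbb ER_T=O\Big(\sum_{k\ne1}\frac{\log T}{\Delta_k^R+\Delta_k^D}\Big).$$
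The uniform distribution on aligned instances has a bounded density. Each function $1/(|\mu_i-\mu_j|+|\nu_{ij}-\frac12|)$ is integrable on the unit cube. So the average regret is $O(\log T)$.

**Step 2. Lower bound.** Consider aligned instances with $\mu_1\in[\frac12,\frac58]$, $\mu_2=\mu_1-\Delta$, and all other means below $\frac14$. The prior restricted to this set gives $\Delta$ a density bounded below on $(0,\frac18]$.

Let $\lambda$ raise $\mu_2$ to $\mu_1+\Delta$ and change nothing else. Then $D_T\le22\Delta^2\,\mathbb E_\theta N_2$, because $\mathrm{kl}(p,p')\le(p-p')^2/(p'(1-p'))$. Lemma 2.2 gives $\Delta Te^{-D_T}=O(T^\beta)$ uniformly. For $\Delta\ge T^{-(1-\beta)/2}$, it follows that
$$\mathbb E_\theta R_T\ge\alpha\Delta\,\mathbb E_\theta N_2\ge\frac{\alpha}{22\Delta}\Big(\frac{1-\beta}2\log T-O(1)\Big).$$
Integrating over $\Delta\in[T^{-(1-\beta)/2},\frac18]$ gives $\Omega(\log^2T)$. ∎

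## C Proof of Upper Bounds

We prove Theorems 3.1 and 3.2 together. Each regret has three sources: the rounds before the decision, the fallback, and a commitment to an arm that is not best for that feedback type. A wrong commitment costs at most $T$.

**Step 1. The pilot.** Let $\mathcal E$ be the event that all pilot estimates are within $\delta/2$ of the truth. By Hoeffding's inequality,
$$\mathbb P(\mathcal E^c)\le2K^2e^{-L^{1/4}/2}=o(L^{-2}).$$
At most $L^2$ rounds precede the decision, so on $\mathcal E^c$ they contribute $o(1)$ to the expected regret. The pilot itself costs $O(K^2\sqrt L)=o(L)$.

On $\mathcal E$, we have $\tilde\mu_h<\mu_h$, $\tilde\mu_k>\mu_k$ for $k\ne h$, and $\tilde\nu_{\ell k}<\nu_{\ell k}$ for $\ell\ne k$. A proposal can therefore pass only if $h=r=d$. On a conflicting instance, the first two sources thus cost $O(\log T)$, and the probability of any commitment is $o(1)$.

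**Step 2. The cost of confirmation when $r=d=1$.** On $\mathcal E$, the quantities $\tilde\mu,\tilde\nu$ are within $3\delta$ of the truth. For large $T$, the proposal $h=1$ passes, and $\tilde\nu_{\ell k}>\frac12$ holds exactly when $\nu_{\ell k}>\frac12$. Under either plan, all counts $P_k,Q_k$ are $O(L)$. Confirmation takes $O(L^{5/4})$ rounds, which is within the cap.

Playing $h$ or $(h,h)$ is free. So confirmation adds $O(L)$ to each regret, and it adds
$$\sum_{k\ne1}\Big[\alpha\Delta_k^RP_k+\frac{1-\alpha}2(\Delta_k^D+\Delta^D_{\ell_k})Q_k\Big]$$
to $R_T$. Under Plan A, the estimated prices converge uniformly on $\mathcal E$, so this sum is $(C(\beta_R,\beta_D)+o(1))L$. Under Plan B, its $k$-th term is $(x_{1k}n+y_{1k}m)L+O(n_0)$. By (1), the sum is then at most $(cG+o(1))L$.

On $\mathcal E$, every true mean clears its test threshold by at least $\delta/2$, and every test uses at least $n_0$ samples. Some test fails with probability at most $2Ke^{-L^{1/4}/2}$. The fallback is therefore reached with probability $o(1)$, and it contributes $o(\log T)$.

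**Step 3. Wrong commitments under Plan A.** Fix any instance, and condition on a pilot that leads to confirmation. The tests are then independent and have fixed sample sizes. If $\mu_h<\tilde\mu_h$, the test of $h$ passes with probability at most $e^{-2L}\le1/T$, under either plan. In this step and the next, we may therefore assume $\mu_h\ge\tilde\mu_h$.

If $r\ne h$, then $\mu_r>\tilde\mu_h>\tilde\mu_r$. By the Chernoff bound, the reward test of $r$ passes with probability at most
$$e^{-P_r\,\mathrm{kl}(\tilde\mu_r,\tilde\mu_h)}\le T^{-u_r}\le T^{\beta_R-1}.$$
If $d\ne h$, then $\nu_{\ell_dd}<\frac12<\tilde\nu_{\ell_dd}$. The dueling test of $d$ passes with probability at most
$$e^{-Q_d\,\mathrm{kl}(\tilde\nu_{\ell_dd},1/2)}\le T^{-v_d}\le T^{\beta_D-1}.$$
If $r=d\ne h$, both tests must pass, which has probability at most $T^{-u_r-v_r}\le1/T$.

Wrong commitments thus add at most $T^{\beta_j}$ to $\mathbb ER_T^j$, and at most $1$ when $r=d$. With Steps 1 and 2, this proves parts 1 and 2 of Theorem 3.1. For part 3, the three sources total at most $\sqrt T+(4\sqrt{KT}+1)+T^{\beta_j}$.

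**Step 4. Wrong commitments under Plan B.** Fix $k\ne h$, with its values $\tilde x,\tilde y,n,m$. Since $\mu_h\ge\tilde\mu_h$,
$$\mu_k-\tilde\mu_k\ge\frac\alpha2(\tilde x-x_{hk}),\qquad \tilde\nu_{hk}-\nu_{hk}=\frac{1-\alpha}4(\tilde y-y_{hk}).$$
By Hoeffding's inequality and independence, both tests of $k$ pass with probability at most $T^{-J}$, where
$$J=n(\tilde x-x_{hk})_+^2+m(\tilde y-y_{hk})_+^2.\tag{5}$$
If $k=r=d$, then $x_{hk}$ and $y_{hk}$ are negative, and (1) gives $J\ge1$. With Steps 1 and 2, this proves $c$-competitiveness.

Now let $k=r\ne h$ and $\kappa^R\le\kappa$. Put $p=x_{rh}>0$. Then $y_{hr}\le\kappa p$, so
$$J\ge n(\tilde x+p)^2+m(\tilde y-\kappa p)_+^2.$$
If $\tilde x>\tilde y$, then $J\ge n\tilde x^2\ge1$. Otherwise, put $\rho=\tilde x/\tilde y$ and $q=\min\{1,\kappa p/\tilde y\}$. Then
$$J\ge F_{\rho,q}(\tilde y^2n,\tilde y^2m)\ge\Gamma(c,\kappa).$$
For $\kappa\le c^2-1$, the last inequality follows from (4) and Proposition 2.7. For $\kappa>c^2-1$, note that $F$ is continuous, linear in $(n,m)$ and convex in $q$, and that both domains are compact and convex. The minimax theorem gives
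$$\max_{Z_\rho}\ \min_{q\in[0,1]}F_{\rho,q}=\min_{q\in[0,1]}\ \max_{Z_\rho}F_{\rho,q}\ge\Gamma(c,\kappa),$$
and the plan uses a maximizer of the left side.

Wrong commitments therefore add at most $T^{(1-\Gamma(c,\kappa))_+}$ to $\mathbb ER_T^R$. By Steps 1 and 2, the other sources add $O(\log T)$. When $\kappa\le c^2-1$, both the plan and (5) are symmetric in the two feedback types. The same argument with $k=d$ then bounds $\mathbb ER_T^D$. ∎
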